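# Nonblocking is half wait-free: a transformation for read/write implementations and a matching impossibility result

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonblocking implementation shared by $n$ processes may starve $n-1$ of them. We prove that every deterministic, linearizable, nonblocking implementation from read/write registers can be transformed into another such implementation in which at most $\lfloor n/2\rfloor$ processes starve in any execution. We also show that this bound is optimal for every $n\ge2$. There is a nondeterministic producer–consumer object that has such an implementation, yet every such implementation can starve all of its $\lfloor n/2\rfloor$ consumers at once. The transformation is a computability result: it uses unbounded registers and unrestricted local computation.

## 1 Introduction

In this paper we determine how much starvation can be removed from an arbitrary nonblocking read/write implementation without stronger objects, randomization, or timing assumptions. We first give the context and the results, and then outline the proofs.

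### 1.1 Background

A *nonblocking* implementation guarantees progress to some process, and a *wait-free* one guarantees it to all. The *$k$-nonblocking* conditions lie in between [5, 10, 17]. Chan, Chi, Hadzilacos and Toueg [11] observed that these conditions can leave an object useless, since its producers may run forever while all its consumers starve. They proposed the *differentiated* conditions $k$-DNB, which require progress for each operation type, and gave a 2-DNB queue based on compare&swap.

This raises a general question: given a nonblocking implementation, how much more progress can helping provide?

With compare&swap, every object has a wait-free implementation [15]. Progress can also be improved by restricting the scheduler [2, 12]. With asynchronous processes and registers alone, helping is harder, because helpers cannot agree on the steps that they take for another process. Attiya, Castañeda, Hendler and Perrin [3] showed that it can be impossible. Their long-lived approximate agreement object has a nonblocking read/write implementation but no wait-free one.

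So at least one process must sometimes starve, and at most $n-1$ do. To our knowledge, neither bound had been improved.

### 1.2 The exact amount of starvation

All implementations below are deterministic and linearizable, and use only read/write registers. Section 2 gives the full model.

**Theorem 1.** *If an object has a nonblocking implementation for $n$ processes, then it has a nonblocking implementation for $n$ processes in which at most $\lfloor n/2\rfloor$ processes starve in every execution.*

**Theorem 2.** *For every $n\ge2$ there is a nondeterministic object, with $\lfloor n/2\rfloor$ producers and $\lfloor n/2\rfloor$ consumers, that has a nonblocking implementation, and such that every nonblocking implementation has an execution in which all the consumers starve.*

By Theorem 1, if all $n$ processes keep taking steps, then at least $\lceil n/2\rceil$ of them make progress. The theorems also give an exact threshold for the problem identified in [11]. After the transformation, an operation type cannot be suppressed if more than half of the processes keep taking steps and apply only that type. For $\lfloor n/2\rfloor$ processes, no transformation guarantees this. In particular, the object of Theorem 2 has no 1-DNB implementation from registers.

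Here $n$ counts all the processes, including crashed and idle ones. We do not know whether it can be replaced by the number of active processes, or whether the object of Theorem 2 can be made deterministic.

### 1.3 The transformation and its proof

Infinite read/write runs can be represented by points of an $(n-1)$-dimensional space. The runs in which $k$ given processes fail to finish lie near a complex of dimension $d=n-1-k$. The runs in which a given process crashes form walls of dimension $n-2$.

Our processes converge to a point $x$ that represents their real run. They take their responses from a *virtual* run, represented by a point $h(x)$. We construct $h$ so that a virtual run in which $k$ processes starve can only come from a wall on which one of them has really crashed. A $d$-dimensional complex fits into the walls when $2d+1\le n-2$, that is, when $k>n/2$.

For $k=n/2$ the complex can contain two linked cycles, which do not fit into one hyperplane. This gives Theorem 2. The threshold is the classical one for embedding complexes [20].

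We build on the topological view of wait-free computation [8, 16]. Our protocol for converging to $x$ adapts the fair simulation of Bouzid, Gafni and Kuznetsov [9]. We take from it the ideas of resolving disagreements by the owner, advancing whoever is furthest behind, and freezing.

## 2 Model sketch

Asynchronous deterministic processes $[n]=\{1,\dots,n\}$, which may crash, communicate through atomic registers. We do not bound the number or size of the registers, or local computation. We use wait-free read/write implementations of snapshots [1], approximate agreement [4] and adopt-commit [13].

An object has a sequential specification, possibly nondeterministic, with countably many operations. It may restrict which process applies which operation. An implementation is linearizable if all its finite histories are.

**Definition.** A process is *active* if it takes infinitely many steps. It *starves* if it takes infinitely many steps in one operation, and it *makes progress* if it completes infinitely many operations. An implementation is *nonblocking* if, whenever some process starves, some process makes progress.

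**Logs.** We may assume that, in a given implementation $\mathcal A$, each process alternately scans a snapshot object and appends a *record* to its own component. A record $w$ contains its owner, its sequence number, the set $\mathrm{scan}(w)$ of records returned by the preceding scan, and an action. The action is an invocation, an internal step, or a response. Invocations ignore their scan, and the other actions are determined by $\mathcal A$.

A set $W$ of records is a *log* if:

- the sets $\mathrm{scan}(w)$ are subsets of $W$ and form a chain under inclusion;
- each process's records are numbered consecutively, and the records of $w$'s owner in $\mathrm{scan}(w)$ are exactly those that precede $w$;
- the actions follow $\mathcal A$.

A *cut* of $W$ is a finite subset that is comparable with every scan in $W$. Given a log and a chain of cuts, order the records so that every scan and each of these cuts is an initial segment. This gives an execution of $\mathcal A$. (In an infinite log, omit the records that lie in no scan.)

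**Triangulations.** A triangulation $K$ is *chromatic* if every facet has one vertex of each color in $[n]$. The *weight* of a vertex at a point is its barycentric coordinate there. Let $Z_p(K)$ be the subcomplex of simplices with no vertex of color $p$, and let $Z_S(K)=\bigcap_{p\in S}Z_p(K)$. This complex has dimension $n-1-|S|$, and it grows under chromatic subdivision.

We use the following facts about *iterated immediate snapshots* (IIS) [8, 16, 18]. One round corresponds to the standard chromatic subdivision, whose vertices are views and whose facets are runs. A view $u$ has heard of an earlier view $v$ exactly when $v$ has positive weight at $u$. The mesh tends to zero with the number of rounds. A wait-free protocol with finitely many inputs can be emulated in a fixed number of rounds.

**Results from topology.** A pure $d$-dimensional complex is *locally Cohen–Macaulay* (locally CM) if the link of every nonempty simplex $\sigma$ is $(d-\dim\sigma-2)$-connected. It is *CM* if it is also $(d-1)$-connected. An *$\varepsilon$-move* is a compactly supported piecewise-linear (PL) homeomorphism of $\mathbb R^d$ that moves each point by less than $\varepsilon$.

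- **(T1)** Both CM properties pass to subdivisions, and closed stars in a locally CM complex are CM. If a $d$-dimensional complex is properly colored with $d+1$ colors, both properties survive the deletion of all vertices of one color [7, §11].
- **(T2)** Let $X$ be CM of dimension at least $m$. A simplicial map from a PL triangulation of the boundary of an $m$-simplex to $X$ that is injective on each simplex extends to such a map on a PL triangulation of the $m$-simplex [14, Theorem 2.4].
- **(T3)** Let $e,e'$ be PL embeddings of a finite $m$-dimensional complex in $\mathbb R^d$, where $2m+2\le d$. If they are pointwise less than $\varepsilon$ apart, then $e'=\varphi e$ for some $\varepsilon$-move $\varphi$ [6].
- **(T4)** Let $P_0\subseteq P$ be compact polyhedra and $Z$ a closed polyhedron in $\mathbb R^d$, with $\dim(P\setminus P_0)+\dim Z<d$. For every $\varepsilon>0$, some $\varepsilon$-move fixes $P_0$ and takes $P\setminus P_0$ off $Z$ [19, Chapter 5].

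## 3 A transformation that starves at most half of the processes

Fix a nonblocking implementation $\mathcal A$, and let $k=\lfloor n/2\rfloor+1$. Thus $n\le 2k-1$.

### 3.1 Description of the algorithm

The algorithm has three parts. A token protocol produces a point $x$, a stage protocol advances a virtual execution of $\mathcal A$, and a map $h$ connects them.

**Tokens.** Let $K_0$ be the Freudenthal triangulation of $\mathbb R^{n-1}$, with the integer points colored by their coordinate sum modulo $n$. Fix a facet $\Delta$. Each process $p$ owns a *token*, which starts at the vertex of $\Delta$ of color $p$.

Tokens move in a fixed sequence of two-token *meetings*, grouped into *cycles*. A cycle has one *block* for each token $v$, in which $v$ meets every other token in turn.

In a meeting, each of the two tokens gets a bit, and the bits are not both 0. A token with bit 1 *sees* its partner, and moves two thirds of the way to the partner's old position. A token with bit 0 stays where it is. The three possible outcomes cut each facet into three. So $r$ cycles define a chromatic subdivision $K_r$ of $K_0$.

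Initially every token is *stopped*. Only process $p$ can *release* token $p$. When it does so, it publishes its *list*, the sequence of all the operations that it has invoked. A token released at vertex $a$ stops again at the end of the first cycle in which $a$ has positive weight at every partner position that the token saw.

A token has *entered* one of its meetings once all its earlier bits are decided and it has been released from all earlier stops. That meeting is *current* until the token's bit for it is decided. Releases, decisions and *marks* are published in a snapshot object. A token is *marked* if it has a mark for its current meeting.

> **Algorithm 1: one iteration of the token protocol (process $p$)**
>
> 1. Take a snapshot. If token $p$ is stopped, release it and end the iteration.
> 2. If token $p$ is marked, let $q=p$. Otherwise, among the tokens that are neither stopped nor marked, let $q$ be one whose current meeting is earliest.
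> 3. Call the adopt-commit object for $q$ and its current meeting. Propose 1 if, in the snapshot, the partner has entered this meeting, and 0 otherwise.
> 4. If the result is committed, or if $q=p$, publish it as the decision. Otherwise publish a mark.

If token $p$ enters its first meeting of cycle $r+1$, let $\ell_p^r$ be the list published at its last release before that meeting. We then say that $\ell_p^r$ is *fixed*.

**Lemma 3.** *The mesh of $K_r$ tends to zero. In every execution with infinitely many iterations, there is a point $x\in\Delta$ with the following properties.*

*(a) Process $p$ performs infinitely many iterations if and only if $x\notin Z_p(K_r)$ for all $r$. In this case it releases its token infinitely often.*

*(b) Every process always knows a ball that contains $x$. If it performs infinitely many iterations, the radius tends to zero.*

*(c) If $x\notin Z_p(K_r)$, then $\ell_p^r$ is eventually fixed.*

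The proof is in Appendix A.

**Stages.** The virtual execution is run by $n$ *threads*. Between stages, the state of thread $p$ is a finite set $M_p$ of records, initially empty. The states are *coherent* if they form a chain, their union $W$ is a log, and each $M_p$ is a cut of $W$ that contains all of $p$'s records in $W$.

In a stage, the threads discard some recent records and then finish all the operations in given lists.

> **Algorithm 2: one stage (thread $p$, with state $M_p$ and a finite list; all objects are fresh)**
>
> 1. Publish $M_p$. Run approximate agreement with input $|M_p|$ to obtain $\lambda_p$, so that any two outputs differ by less than $1/2$. Replace $M_p$ by the largest published set.
> 2. Let $C_p=\{w\in M_p:|\mathrm{scan}(w)|\le\lambda_p\}$. Let $O_p$ be the set of $p$'s own records $w\in M_p$ with $|\mathrm{scan}(w)|\le\lambda_p+1/2$.
> 3. Publish $C_p\cup O_p$ in a new snapshot object, whose scans return the union of its components. Continue $\mathcal A$ on this object from the records $O_p$. When idle after $i$ operations, invoke entry $i+1$ of the list.
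> 4. When idle with no such entry, scan once more and output the result as the new state.

**Lemma 4.** *On coherent inputs, a stage is wait-free and its outputs are coherent. If $p$'s list has length $i$, its output contains the responses to its first $i$ operations. A cut of the old log that is contained in every input is a cut of the new log, and is contained in every output.*

The proof is in Appendix B.

Before each stage, the threads *gossip* for some IIS rounds: each replaces its state by the largest state that it has heard of. Gossip preserves coherence and creates no new sets.

Enumerate the operations of the object. A list is *$j$-bounded* if it has length at most $j$ and uses only the first $j$ operations. Stage $j$ will receive only $j$-bounded lists. By induction it has finitely many possible inputs, however long the gossip lasts. So it can be emulated in a fixed number $m_j$ of IIS rounds.

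**The map.** The next lemma is the core of the construction. It is proved in Section 3.4.

**Lemma 5.** *There are*

- *triangulations $T_0=K_0,\ G_0,\ T_1,\ G_1,\dots$, each an iterated standard chromatic subdivision of the previous one, with exactly $m_{j+1}$ rounds from $G_j$ to $T_{j+1}$;*
- *numbers $\delta_j>0$ and homeomorphisms $g_j$ of $\mathbb R^{n-1}$; and*
- *a continuous map $h:\Delta\to\mathbb R^{n-1}$,*

*such that the following hold for every $x\in\Delta$ and $y=h(x)$. Call a vertex of $T_j$ **heavy** if its weight at $y$ exceeds $\delta_j$, and then call its color **heavy at $j$**.*

*(a) If $u$ is a vertex of a facet of $G_j$ that contains $y$, then every heavy vertex of $T_j$ has positive weight at $u$.*

*(b) For every such $u$, $|g_j(u)-x|\le2^{-j}$.*

*(c) If $|S|=k$ and $x\notin Z_{\max S}(K_r)$ for all $r$, then some color in $S$ is heavy at infinitely many $j$.*

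*(d) If $A\ne\emptyset$ and $x\in Z_{[n]\setminus A}(K_r)$ for some $r$, then some color in $A$ is heavy at infinitely many $j$.*

These objects depend only on $n$ and the numbers $m_j$. They are part of the code of every process.

**The virtual run.** The threads gossip in the rounds from $T_j$ to $G_j$. They run stage $j+1$ in the rounds from $G_j$ to $T_{j+1}$.

A vertex $u$ of $G_j$ with color $p$ gets its list as follows. Take the largest $r\le j$ such that
$$\operatorname{dist}\big(g_j(u),Z_p(K_r)\big)>2^{-j},$$
and give $u$ the longest $(j+1)$-bounded prefix of $\ell_p^r$. If there is no such $r$, give it the empty list.

Thus the state $M_v$ at a vertex $v$ of $T_j$ is a function of finitely many lists $\ell_q^r$. Processes compute these states locally. The threads never access real shared memory.

> **Algorithm 3: performing an operation (process $p$)**
>
> Append the operation to $p$'s list. Repeat Algorithm 1, taking a snapshot after each iteration, until there are an index $j$ and a vertex $v$ of $T_j$ such that:
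>
> 1. $v$ has weight more than $\delta_j$ at $h(x')$, for every $x'\in\Delta$ in $p$'s current ball;
> 2. all the lists on which $M_v$ depends are fixed in the snapshot; and
> 3. $M_v$ contains a response to $p$'s current operation.
>
> Return this response. We call $M_v$ its *certificate*.

### 3.2 Proof of linearizability

Consider an execution. If it is finite, extend it by letting one process repeat Algorithm 1 forever, with no further invocations or responses. Let $x$ be given by Lemma 3, and let $y=h(x)$.

Choose nested facets of $T_0,G_0,T_1,\dots$ that contain $y$. They form an IIS run of the threads. If a vertex of this run uses $\ell_p^r$, then $x\notin Z_p(K_r)$ by Lemma 5(b). So that list is eventually fixed, by Lemma 3(c). The virtual run is therefore well defined, and its threads invoke only operations that were really invoked.

Let $M_v$ be a certificate, with $v\in T_j$. Then $v$ is heavy, so it belongs to the virtual run. By Lemma 5(a), every thread hears of $v$ in the next gossip. By Lemma 4, $M_v$ is a cut of every later log and is contained in every state from $G_j$ onwards.

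Now fix a finite prefix of the real history. Its certificates form a chain of cuts of the log after a sufficiently late stage. Take an execution of $\mathcal A$ with this log in which each certificate is an initial segment. Every completed real operation has the same response in this execution.

Suppose that operation $a$ really returns before operation $b$ is invoked. The certificate of $a$ was computed from lists that do not contain $b$. So it contains the response of $a$ but not the invocation of $b$, and $a$ precedes $b$ in the execution of $\mathcal A$. Hence a linearization of that execution is also a linearization of the real prefix. ∎

### 3.3 Proof of liveness: at most half of the processes starve

Consider an infinite execution, with $x$ and the virtual run as above. Iterations are wait-free, and every operation performs at least one. So the active processes are exactly those that perform infinitely many iterations.

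**Lemma 6.** *A starving process is heavy at only finitely many $j$.*

*Proof.* Suppose, for contradiction, that $p$ starves and is heavy infinitely often. By Lemma 3(a), there is an $r^*$ such that $\ell_p^r$ is the final list of $p$ for all $r\ge r^*$. Also, $x$ is at a positive distance from $Z_p(K_{r^*})$. By Lemma 5(b), thread $p$ receives the whole final list in all sufficiently late stages.

Take such a stage $j$ at which $p$ is heavy, and let $v$ be its heavy vertex. By Lemma 4, $M_v$ contains the response to $p$'s last operation. Condition 1 of Algorithm 3 eventually holds, by Lemma 3(b) and the continuity of $h$. Condition 2 eventually holds as well. So $p$ returns, a contradiction. ∎

*Proof of Theorem 1.* Suppose that all processes in a set $S$ of size $k$ starve. Then $\max S$ is active. By Lemmas 3(a) and 5(c), some member of $S$ is heavy infinitely often, contradicting Lemma 6. So at most $k-1=\lfloor n/2\rfloor$ processes starve.

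Let $A$ be the set of active processes. By Lemma 3(a), $x\in Z_{[n]\setminus A}(K_r)$ for some $r$. By Lemmas 5(d) and 6, some active process does not starve, so it makes progress. Hence the implementation is nonblocking. ∎

### 3.4 Construction of the map

We now prove Lemma 5. Let $Q$ be a finite subcomplex of $K_0$ that contains all points within distance 1 of $\Delta$. For $S\subseteq[n]$, define the compact sets
$$Z_S^j=Z_S(T_j)\cap Q,$$
$$N_S^j=\{y\in Q:\text{every vertex of }T_j\text{ with color in }S\text{ has weight at most }\delta_j\text{ at }y\},$$
$$Y_S^{i,j}=Q\cap N_S^i\cap\dots\cap N_S^{j-1}.$$
In particular, $Y_S^{j,j}=Q$.

Start with $g_0=\mathrm{id}$ and $r_0=0$. We construct compactly supported PL homeomorphisms $g_j$ and integers $r_j$ that satisfy, for $j\ge1$:

- **(I1)** $g_j(Z_S^j\cap Y_S^{i,j})\subseteq Z_{\max S}(K_{r_i})$ whenever $|S|=k$ and $1\le i\le j$.
- **(I2)** $g_j(Z_A^j)$ is disjoint from $Z_{[n]\setminus A}(K_{r_j})$ for every nonempty $A$.

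Given $T_j$, $g_j$ and $r_j$, make the following choices in order. For $j=0$, omit the requirements that rely on (I1), (I2) or $\mu_{j-1}$.

1. Choose a positive $\mu_j\le\min(\mu_{j-1}/2,\ 2^{-j}/3)$. Take it so small that the sets in (I2) are more than $3\mu_j$ apart, and that $g_j^{-1}$ maps points at distance at most $2\mu_j$ to points at distance at most $2^{-j}$.
2. Choose $r_{j+1}>r_j$ so that $K=K_{r_{j+1}}$ has mesh less than $\mu_j/4$.
3. Choose $\delta_j$ so small that:
   - $g_j(N_A^j)$ is more than $2\mu_j$ from $Z_{[n]\setminus A}(K_{r_j})$, for every nonempty $A$;
   - for $|S|=k$, $1\le i\le j$ and $y\in Y_S^{i,j+1}$, every vertex of $K$ with weight at least $1/(4n)$ at $g_j(y)$ lies in $Z_{\max S}(K_{r_i})$.

   This is possible by compactness, step 1 and (I1), since $N_S^j$ decreases to $Z_S^j$ as $\delta_j\to0$.
4. Choose $G_j$ so fine that, on each of its simplices, the weights of $T_j$ vary by less than $\delta_j$, and $g_j$ varies by at most $\mu_j$. This also determines $T_{j+1}$.

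**Claim 5.1.** *There is a $\mu_j$-move $\varphi$ such that $g_{j+1}=\varphi g_j$ satisfies (I1) and (I2) for $j+1$.*

*Proof.* Let $B=\bigcup_{|S|=k}Z_S^{j+1}$, which has dimension at most $n-k-1$. We first embed $B$ where (I1) requires it to be, and then extend this to a move.

*Regions for the simplices of $B$.* Subdivide $B$ so that, for each simplex $\beta$, every weight of $K$ varies by less than $1/(4n)$ on $g_j(\beta)$. Let
$$S(\beta)=\{p:\beta\subseteq Z_p(T_{j+1})\},\qquad s=|S(\beta)|.$$
Then $s\ge k$ and $\dim\beta\le n-s-1$. Define the following.

- $\Lambda_\beta$ is the set of the $s-k+1$ largest elements of $S(\beta)$. These are the maxima of its $k$-element subsets.
- $\tau_\beta$ is the set of vertices of $K$ that have weight at least $1/(2n)$ throughout $g_j(\beta)$. It is a nonempty simplex.
- $P_\beta$ is the intersection of the sets $Z_{\max S}(K_{r_i})$ over all pairs $(S,i)$, with $|S|=k$ and $1\le i\le j$, such that $\beta$ is a face of a simplex that lies in $Z_S^{j+1}$ and meets $Y_S^{i,j+1}$. If there is no such pair, $P_\beta=K$.

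As a subcomplex of $K$, $P_\beta$ is obtained from $K_0$ by subdividing and deleting colors, in order of increasing $i$. So it is locally CM by (T1). The deleted colors belong to $\Lambda_\beta$.

By step 3, the vertices of $\tau_\beta$ lie in $P_\beta$. So does $\tau_\beta$ itself, because $P_\beta$ is the zero set of a nonnegative function that is affine on each simplex of $K$.

Let $\Gamma_\beta$ be the closed star of $\tau_\beta$ in $P_\beta$, with all colors in $\Lambda_\beta$ deleted. It is CM and has $n-s+k-1$ colors. In its barycentric subdivision, let $\Gamma_\beta^+$ be the subcomplex spanned by the barycenters of simplices with at least $k$ vertices. Coloring each barycenter by the size of its simplex and applying (T1), we see that $\Gamma_\beta^+$ is CM of dimension $n-s-1\ge\dim\beta$.

If $\beta'$ is a face of $\beta$, then $\Lambda_{\beta'}\supseteq\Lambda_\beta$, $\tau_{\beta'}\supseteq\tau_\beta$ and $P_{\beta'}\subseteq P_\beta$. Hence $\Gamma_{\beta'}^+\subseteq\Gamma_\beta^+$.

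*The embedding.* Apply (T2) to the simplices $\beta$ in order of dimension. We get a triangulation $B'$ of $B$ and a simplicial map on $B'$ that is injective on each simplex and sends each $\beta$ into $\Gamma_\beta^+$. Thus each vertex $v$ of $B'$ is assigned a simplex $c(v)$ of $K$, with between $k$ and $n-1$ vertices. The simplices assigned to the vertices of one simplex of $B'$ form a strict chain.

Choose a generic point $e(v)$ in the relative interior of each $c(v)$, and extend $e$ linearly. Then $e(\beta)\subseteq\Gamma_\beta$ for every $\beta$.

To see that $e$ is injective, take two simplices of $B'$, and order the union of their vertex sets by the size of $c(v)$. Each size occurs at most twice. So there are at most $2(n-k)\le2(k-1)$ vertices, and the $t$-th satisfies
$$|c(v)|\ \ge\ k-1+\lceil t/2\rceil\ \ge\ t.$$
Its image ranges over a simplex of dimension at least $t-1$, which is not contained in the affine hull of the previous $t-1$ images. So the images are affinely independent for a generic choice. There are finitely many pairs of simplices, so $e$ is a PL embedding.

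*The move.* Both $e(\beta)$ and $g_j(\beta)$ lie in the closed star of $\tau_\beta$ in $K$. So $e$ and $g_j|_B$ are less than $\mu_j/2$ apart. Also,
$$2\dim B+2\le2(n-k)\le n-1.$$
By (T3), there is a $(\mu_j/2)$-move $\psi$ with $\psi g_j|_B=e$.

Every homeomorphism that agrees with $e$ on $B$ satisfies (I1). For $i\le j$ this follows from the definition of $P_\beta$, and for $i=j+1$ from that of $\Lambda_\beta$.

For (I2), let $b\in B\cap Z_A^{j+1}$ lie in the relative interior of $\beta$. Then $A\subseteq S(\beta)$. The point $e(b)$ has positive weight on at least $k$ colors, none of them in $\Lambda_\beta$. Only $k-1$ colors of $S(\beta)$ lie outside $\Lambda_\beta$. So $e(b)$ has positive weight on a color outside $A$, that is, $e(b)\notin Z_{[n]\setminus A}(K)$.

The dimensions of $Z_A^{j+1}$ and $Z_{[n]\setminus A}(K)$ sum to at most $n-2$. By (T4), an arbitrarily small move that fixes $e(B)$ takes the rest of $\psi g_j(Z_A^{j+1})$ off $Z_{[n]\setminus A}(K)$. Do this for each $A$ in turn. Keep the moves small enough to preserve the disjointness already obtained, and to total less than $\mu_j/2$. Composing them with $\psi$ gives $\varphi$. ∎

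*Proof of Lemma 5.* For $i>j$, the map $g_jg_i^{-1}$ moves points by less than $\mu_j+\mu_{j+1}+\dots\le2\mu_j$. By step 1, the maps $g_j^{-1}$ converge uniformly to a continuous map $h$. For $x\in\Delta$ and $y=h(x)$, we have
$$|g_j(y)-x|\le2\mu_j\quad\text{for all }j.\tag{1}$$
In particular, $y\in Q$. Parts (a) and (b) follow from step 4 and (1).

For (c), suppose that no color in $S$ is heavy at any $j\ge i$, where $i\ge1$. Then $y\in Y_S^{i,j+1}$ for all $j\ge i$. By steps 2 and 3, $g_j(y)$ is within $\mu_j/4$ of the fixed closed set $Z_{\max S}(K_{r_i})$. By (1), $x$ belongs to this set, contrary to the hypothesis.

For (d), $x\in Z_{[n]\setminus A}(K_{r_j})$ for all large $j$. By step 3 and (1), $y\notin N_A^j$ for these $j$. ∎

## 4 A matching impossibility result

Let $f=\lfloor n/2\rfloor$. We use producers $q_1,\dots,q_f$ and consumers $p_1,\dots,p_f$. If $n$ is odd, the remaining process is idle.

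### 4.1 The object and a nonblocking algorithm

The object has $f$ independent components. Component $i$ holds an interval $I$, initially $[0,1]$, and a value $z$, initially $\bot$. It has two operations.

- $\mathrm{split}()$ is applied by $q_i$. It replaces $I$ by one of its three closed thirds and returns the new interval. If $z\ne\bot$, this third must contain $z$.
- $\mathrm{get}(d)$, for $d\in\{0,1\}$, is applied by $p_i$. If $z=\bot$, it sets $z$ to $d$ when no split has occurred, and to either endpoint of $I$ otherwise. It returns $z$.

One component is similar in spirit to the object of [3]. The new point is that all $f$ components can be made to starve their consumers in the same execution.

**Algorithm 4: one component.** Register `X` initially holds `(0,[0,1],⊥)`. Registers `Y[0], Y[1], …` initially hold `⊥`.

```
split():            // persistent locals: c = 0, I = [0,1], lock = ⊥
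  c := c+1;  X := (c, I, lock);  m := Y[c-1]
  if lock = ⊥ and m = (a,2) then lock := a
  if lock ≠ ⊥       then I := the third of I containing lock
  else if m = (a,1) then I := the third of I containing a
  else                   I := the middle third of I
  return I

get(d):             // later calls return the value of the first call
  c := 0;  a := d
  loop
    Y[c] := (a,1);  (c',J,l) := X;  second := (c' = c)
    if second then
      Y[c] := (a,2);  (c',J,l) := X
      if c' = c then return a
    if l ≠ ⊥ then a := l
    else if not (second and c' = c+1) then
      a := an endpoint of the middle third of J nearest to a
    c := c'
```

**Lemma 7.** *Algorithm 4 is nonblocking and linearizable.*

*Proof.* A split is wait-free, and a get repeats its loop only if a new split has started. So the algorithm is nonblocking.

Run any pending split to completion. Let $J_c$ be the result of split number $c$, with $J_0=[0,1]$. We claim that, at the top of the loop, $a$ is an endpoint of $J_c$, and that any lock set by the first $c$ splits equals $a$. This holds initially.

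A lock remains an endpoint of all later intervals, so the claim is preserved if `l` $\ne\bot$. Otherwise split $c'$ starts unlocked from $J=J_{c'-1}$, and there are three cases.

- If $c'>c+1$, then `Y[c'-1]` is never written. Split $c'$ takes the middle third and sets no lock.
- If $c'=c+1$ and `second` is false, split $c'$ sets no lock. It takes the middle third or the third containing the old $a$. The new $a$ is their common endpoint.
- If $c'=c+1$ and `second` is true, split $c'$ reads $(a,1)$ or $(a,2)$. It keeps $a$ as an endpoint, and can lock only $a$.

This proves the claim. If the get returns $a$, then split $c+1$ reads $(a,2)$, so all later intervals contain $a$. Linearize each split at its write to `X`, and the get at its last read of `X`. ∎

### 4.2 Positions

Fix any nonblocking implementation $\mathcal A$ of the object. Each consumer will invoke one get. The execution proceeds in *levels*, in each of which every producer performs two splits.

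We emulate $\mathcal A$ in IIS rounds, by a variant of the emulations in [8, 9]. Each process holds a set $V$ of records, initially empty. In a round, a running process posts $V$ and replaces it by the union of the posted sets that it sees. Suppose that the *intersection* of these sets contains its latest record, or that it has no record yet. Then it also creates its next record, with this intersection as the scan, and adds the record to $V$.

A consumer *halts* when it creates its response. A producer halts when it creates its last response of the level. Halted processes take no part in later rounds.

The scans used in one round are nested. They are all contained in a posted set that every participant of that round sees. By induction:

> $(*)$ The set $V$ of every running process contains every scan used so far.

It follows that the records form a log.

In every run of a level, all processes halt. Otherwise, consider an infinite run. It has finitely many operations, so it creates finitely many records, because $\mathcal A$ is nonblocking. The sets $V$ therefore stabilize. After that, the processes that go first in a round see only each other, so they have equal sets. They then create new records, a contradiction. By König's lemma, a level takes a bounded number of rounds.

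Geometrically, a round replaces each simplex by the join of its halted face with the standard chromatic subdivision of its running face.

A *position* at level $j$ is a chromatic complex $D=\tau*L$, linearly embedded in $\mathbb R^{2f-1}$. Here $\tau$ is a simplex with one vertex per producer, and $L$ is a PL $(f-1)$-sphere of consumer vertices. Each vertex carries a local state. Each facet is a configuration of the emulation in which every producer has completed $2j$ splits and is running.

In the initial position $D_0$, $L$ is the boundary of a cross-polytope. It has one vertex for each consumer and each argument $d$.

Fix a position $D$ at level $j$, and let $I_i$ be the current interval of $q_i$. Let $E$ be the subdivision of $D$ obtained by running until everyone halts. Let $\Pi_i$ be the path whose vertices are, alternately, the ten points that divide $I_i$ into ninths and the nine intervals between them. Let $\Pi=\Pi_1*\dots*\Pi_f$.

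By linearizability, in every facet of $E$ the response of $p_i$ is an endpoint of the last response of $q_i$. So sending each vertex to its last response defines a color-preserving simplicial map $\gamma:E\to\Pi$.

For $J\subseteq[f]$, let $E_J$ be the part of $E$ that subdivides the join of $L$ with the producers indexed by $J$. Let $\Pi_J$ be obtained from $\Pi$ by replacing each path $\Pi_i$, $i\notin J$, with its two ends. In $E_J$, nobody sees a new record of $q_i$ for $i\notin J$. Dropping those records leaves a log, so $p_i$ returns an endpoint of $I_i$. Hence
$$\gamma(E_J)\subseteq\Pi_J.\tag{2}$$

Call $D$ *odd* if $\gamma:E_\emptyset\to\Pi_\emptyset$ has odd degree. The position $D_0$ is odd by Sperner's lemma, because in $E_\emptyset$ every consumer returns its own argument.

Let $\sigma$ be a *producer simplex* of $E$, that is, a simplex with one vertex per producer and no others. Take its star in the first subdivision in which all its vertices have halted. Restart the producers, giving each of them the union of their sets $V$. This preserves $(*)$, because the last producer to halt knows all the scans used so far.

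The simplex $\sigma$ is not in the boundary of $D$, so its link is a sphere. We therefore get a position $D(\sigma)\subseteq D$ at level $j+1$. Running only the consumers in $D(\sigma)$ reproduces the link of $\sigma$ in $E$. So $D(\sigma)$ is odd exactly when $\gamma$ maps this link onto the link of $\gamma(\sigma)$ with odd degree. In that case we call $\sigma$ *odd*.

We call $\sigma$ *inner* if, for every $i$, its $i$-th interval contains neither endpoint of $I_i$.

### 4.3 Odd simplices do not fit in a hyperplane

**Lemma 8.** *If $D$ is odd and $H$ is a hyperplane of $\mathbb R^{2f-1}$, then some odd inner producer simplex of $E$ is not contained in $H$.*

*Proof.* We use reduced homology modulo 2, and identify a complex with the sum of its facets. We have
$$\partial E_J=\sum_{i\in J}E_{J\setminus\{i\}},\qquad \partial\Pi_J=\sum_{i\in J}\Pi_{J\setminus\{i\}}.$$
For $J\ne\emptyset$, $\Pi_J$ is a ball, so it has no nonzero cycle of top dimension. Since $D$ is odd, (2) and induction on $|J|$ give $\gamma_\#E_J=\Pi_J$. So every facet of $\Pi$ has an odd number of preimages. Hence every producer simplex of $\Pi$ is the image of an odd number of odd simplices.

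On each path $\Pi_i$, choose four intervals $a_i^1<a_i^2<a_i^3<a_i^4$, none of them the first or the last. Let $\alpha$ be the join of the pairs $\{a_i^1,a_i^3\}$, and $\beta$ the join of the pairs $\{a_i^2,a_i^4\}$. Let $\alpha'$ and $\beta'$ be the sums of the odd simplices that map into $\alpha$ and $\beta$, respectively. These chains have disjoint supports and consist of inner simplices. Also, $\gamma_\#\alpha'=\alpha$.

**Claim 8.1.** *$\alpha'$ and $\beta'$ are cycles.*

Fix $i$ and a simplex $\kappa$ of $E$ whose colors are the producers other than $q_i$. For each $t\ne i$, fix an endpoint of the $t$-th interval of $\kappa$. Consider the ways to extend $\kappa$ by vertices of the consumers $p_t$, $t\ne i$, that return these endpoints.

The link of each such extension is a circle or an arc, with colors $q_i$ and $p_i$. By (2), the ends of an arc map to ends of $\Pi_i$. So the image of each link traverses all edges of $\Pi_i$ with the same parity.

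Now sum over the extensions. The number of traversals of the edge between an interval $a$ and its left endpoint has the parity of the number of odd $\sigma\supseteq\kappa$ whose $i$-th interval is $a$. This parity is therefore independent of $a$. Each of $\alpha$ and $\beta$ uses two values of $a$, so $\kappa$ has coefficient zero in $\partial\alpha'$ and in $\partial\beta'$. This proves the claim.

**Claim 8.2.** *$\alpha'$ and $\beta'$ have odd linking number in $\mathbb R^{2f-1}$.*

Close each path $\Pi_i$ to a circle, and let $\Sigma\supseteq\Pi$ be the join of these circles. Each circle is the join of its two interlaced pairs. So $\Sigma\cong\alpha*\beta$, and $\alpha$ generates $\tilde H_{f-1}(\Sigma\setminus\beta)\cong\mathbb Z_2$. The link of any facet of $\beta$ also generates this group.

By (2), $\gamma(\partial D)\subseteq\partial\Pi$. Enlarge the ball $D$ by an exterior collar to a ball $D^+$. Extend $\gamma$ so that the new points go to an exterior collar of $\Pi$ in $\Sigma$. The set $\gamma^{-1}(\beta)$ is still a subcomplex of $E$ with only producer vertices.

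Choose an $f$-chain $C$ inside $D^+$ with boundary $\alpha'$, in general position with respect to $\gamma^{-1}(\beta)$. It meets this set transversally in finitely many points, each interior to a producer simplex $\sigma$. In $D^+\setminus\gamma^{-1}(\beta)$, the cycle $\alpha'$ is homologous to the sum of the links of these simplices, one for each point.

Apply $\gamma$. The link of $\sigma$ maps to the generator exactly when $\sigma$ is odd, and $\alpha'$ maps to the generator. So $C$ meets $\beta'$ an odd number of times. This proves the claim.

Finally, suppose that both cycles lie in $H$. The cone over $\alpha'$ from a point outside $H$ is then disjoint from $\beta'$. So their linking number is zero, contradicting Claim 8.2. ∎

### 4.4 Proof of Theorem 2

Starting from $D_0$, Lemma 8 gives odd positions $D_j=\tau_j*L_j$, where each $\tau_{j+1}$ is an odd inner simplex and $D_{j+1}=D(\tau_{j+1})$. We choose the hyperplanes as follows.

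Keep a *reference level* $i$, initially 0. Let $\rho_j$ be the smallest simplex of $D_i$ that contains $\tau_j$. If $\rho_j$ is a facet, make $j$ the new reference level, so that now $\rho_j=\tau_j$. Then apply Lemma 8 with a hyperplane that contains $\rho_j$.

Each vertex of $\tau_j$ has positive weight at the vertex of $\tau_{j+1}$ of the same color. So $\rho_{j+1}\supseteq\rho_j$, and the choice of hyperplane makes this inclusion strict. Hence the reference level changes infinitely often.

By König's lemma, there are nested facets of $D_0,D_1,\dots$. They define an infinite log, and so an execution of $\mathcal A$. We show that every consumer $p$ starves in it.

First, $p$ never responds. Its response would be a multiple of $9^{-j}$ for some $j$, and would lie in all the intervals returned to its producer. But the intervals of the inner simplex $\tau_{j+1}$ contain no multiple of $9^{-j}$.

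Second, $p$ creates infinitely many records. Suppose, for contradiction, that $w$ is its last one. Take a reference level $i$ after $w$ is created, and the level $j$ at which $\rho_j$ becomes a facet. Some vertex of $\tau_j$ has heard of $p$'s vertex in $D_i$. So, after the restart, every producer knows $w$.

From then on, every set $V$ that contains the next record of $q_1$ also contains $w$. Hence the scan of $q_1$'s following record contains $w$. By $(*)$, all running processes then know $w$. So $p$ creates a new record in its next round, a contradiction.

Thus all $f$ consumers starve. Together with Lemma 7, this proves Theorem 2. ∎

## Appendix A: Proof of Lemma 3

**The mesh.** Let $m=n(n-1)$ be the number of meetings in a cycle. After two tokens meet, both new positions have weight at least $1/3$ on a common old position. Each later meeting keeps at least a third of this weight. So at the end of the cycle both have weight at least $3^{-m}$ on a common point. Hence each cycle multiplies the mesh by at most $1-3^{-m}$.

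**The point $x$.** Each bit has at most one decision. If some process commits a value, then all processes obtain that value, and otherwise only the owner decides. A mark is published only after both values have been proposed.

The two bits of a meeting are not both 0. That would require two snapshots, each showing that one token has entered the meeting and the other has not.

Set every bit that is never decided to 1. This gives nested simplices that shrink to a point $x$. A token that is seen through a decided bit has entered that meeting. So the position of a token can be computed from the decided bits, and so can the stopping rule.

Let $R$ be the set of tokens that enter all their meetings. If process $p$ performs infinitely many iterations, then $p\in R$. Indeed, $p$ releases its token when it is stopped and decides its bit when it is marked. Each of its other iterations decides or marks one of the finitely many bits no later than its own current one.

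After token $p$ completes $r$ cycles, $x$ is within the mesh of $K_r$ of its position. This proves (b).

If token $p$ never enters cycle $r+1$, then no token sees it through a decided bit after cycle $r$. So its vertex in $K_r$ has weight zero at all later positions of the tokens in $R$, and hence at $x$. This proves (c).

**Releases.** Suppose that token $p$ is released at vertex $a$. Then $a$ has positive weight at all later positions of $p$.

If $p$ stops again, then in its last cycle every partner either saw $p$ or already had positive weight on $a$. So $a$ has positive weight on the whole resulting simplex, and hence at $x$. Conversely, if $a$ has positive weight at $x$, then it eventually has positive weight at the positions of all tokens. In that case $p$ stops again, provided $p\in R$.

Let $F$ be the set of tokens that are released infinitely often. The last paragraph and (c) give
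$$F=\{p: x\notin Z_p(K_r)\text{ for all }r\}.$$
This set is nonempty, since $Z_{[n]}(K_r)=\emptyset$. The set of processes that perform infinitely many iterations lies between $F$ and $R$. So, to prove (a), it suffices to show that $U=R\setminus F$ is empty.

Suppose, for contradiction, that $U\ne\emptyset$. A token $v\in F$ sees a token $u\in U$ only finitely often. Otherwise the last release vertex of $u$ would have positive weight at a release vertex of $v$, and hence at $x$.

Choose $t_0$ so that, in meetings from $t_0$ on, no token of $F$ sees a token of $U$, and no token outside $R$ enters. Consider a time after which all tokens of $R$ have passed $t_0$ and no token of $U$ is ever stopped. Fix $v\in F$ and a block of $v$ that $v$ enters after this time. Let $t$ be the first meeting of this block whose partner is in $U$.

The bit of $v$ in meeting $t$ is 0. Consider the first snapshot that leads to a proposal for this bit. Entering a meeting is permanent, so this proposal is 0. Thus, in this snapshot, some token of $U$ has a current meeting before $t$. Token $v$ is not yet marked, so by line 2 of Algorithm 1, every such token is marked.

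Among these tokens, let $u_1$ have the latest current meeting $t_1$, and let $u_2$ be its partner there. Both values were proposed for $u_1$. So $u_2$ has entered $t_1$, and it did so after $u_1$. Hence every proposal for $u_2$ in $t_1$ is 1. It follows that $u_2$ sees $u_1$, so $u_2\in U$, and that $u_2$ is never marked in $t_1$.

Therefore the current meeting of $u_2$ is later than $t_1$. By the choice of $u_1$, it is not before $t$. So $u_2$ has already entered its meeting with $v$ in this block. Every proposal for $v$ in that meeting comes from this snapshot or a later one, and so equals 1. Thus $v$ sees $u_2$, a contradiction. ∎

## Appendix B: Proof of Lemma 4

Let $W$ be the old log. The output $\lambda_p$ lies in the range of the inputs submitted before it is returned. So, after line 1, $\lambda_p\le|M_p|$, and $\lambda_p$ is at least the size of the smallest input.

The sizes of a thread's scans increase strictly, so $O_p$ is a prefix of $p$'s records in $W$. Let $O=\bigcup_pO_p$. We claim that, for every thread $p$ and every $w\in O$,
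$$\mathrm{scan}(w)\subseteq C_p\subseteq O.\tag{3}$$

The second inclusion holds because $\lambda_p<\lambda_q+1/2$ for all $q$. For the first, let $w\in O_q$. Then
$$|\mathrm{scan}(w)|\le\lambda_q+1/2<\lambda_p+1\le|M_p|+1.$$
Since $M_p$ is a cut, $\mathrm{scan}(w)\subseteq M_p$. Every $u\in\mathrm{scan}(w)$ satisfies $|\mathrm{scan}(u)|\le|\mathrm{scan}(w)|-1<\lambda_p$, so $u\in C_p$. This proves (3). (If some threads crash before finishing line 1, define their values by letting them finish it afterwards.)

The new scans form a chain. By (3), each of them contains the scans of all records in $O$, and contains no discarded record. Each also contains all the retained and new records of its own thread so far. So $O$ and the new records form a log $W'$.

An infinite run of the stage would thus give an infinite execution of $\mathcal A$ with finitely many operations. Since $\mathcal A$ is nonblocking, the stage is wait-free.

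The outputs are the final scans. They form a chain of cuts of $W'$, and each contains all the records of its thread. So they are coherent and contain the required responses.

Finally, let $M$ be a cut of $W$ contained in every input. For $w\in M$ we have $|\mathrm{scan}(w)|<|M|\le\lambda_p$, so $M\subseteq C_p$ for every $p$. Hence $M$ is contained in every new scan and every output. It is also comparable with every old scan, so it is a cut of $W'$. ∎
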